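\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}

\newcommand{\jump}[1]{\llbracket #1\rrbracket}
\newcommand{\avg}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A percolation transition in the condition number of non-overlapping additive Schwarz preconditioners for high-order discontinuous Galerkin methods on hexagonal grids}
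\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-level non-overlapping additive Schwarz preconditioners for $hp$-version discontinuous Galerkin methods when the diffusion coefficient is not resolved by the coarse grid. The known condition number bound is the product of the contrast $\eta$ and a factor depending on the mesh sizes and polynomial degrees. We determine how far this product can be improved on planar hexagonal grids when each element independently receives the value $\eta$ with probability $\theta$ and the value $1$ otherwise. The correct contrast factor is $\eta$, $\sqrt\eta$ or $1$, according to whether $\theta<1/2$, $\theta=1/2$ or $\theta>1/2$. The lower bounds hold for every contrast and for every coarse space of no larger dimension, even one adapted to the coefficient, provided that the subdomains are fixed in advance and are small compared with the coarse resolution. For regular nested partitions, the piecewise polynomial coarse space attains these bounds up to an additive term $p^2\eta^\beta\log N$, where $p$ is the degree, $N$ is the number of elements and $\beta$ is an absolute constant. The estimates hold with explicit probabilities.
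\end{abstract}

\noindent\textbf{Keywords:} Domain decomposition, discontinuous Galerkin methods, lower bounds, random coefficients, percolation.

\section{Introduction}

Discontinuous Galerkin (DG) methods on polytopic grids are well suited to heterogeneous media: the fine grid can follow the material interfaces, and coarse grids are readily produced by agglomeration. When the materials are finely mixed, however, a typical agglomerate contains several of them. It is then important to know how much of the resulting loss in the theoretical bounds for a two-level solver is real.

The analysis of non-overlapping Schwarz methods for DG discretizations goes back to Feng and Karakashian~\cite{FK}. The dependence on the polynomial degrees was studied in~\cite{AHS}, and a variant with many small subdomains was introduced by Dryja and Krzy\.zanowski~\cite{DK}. Antonietti, Houston, Pennesi and S\"uli~\cite{AHPS} treated this variant for high-order methods on polytopic grids. Let $h$, $\HH$ and $H$ be the sizes of the fine elements, the subdomains and the coarse elements, and let $p$ and $q$ be the fine and coarse degrees. For nested grids with $q\HH\le H$ and a coefficient with values in $[1,\eta]$, their estimate for the additive Schwarz operator reads
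\begin{equation}\label{eq:known}
K(P_{ad})\lesssim \eta\,\Phi,\qquad \Phi:=\frac{p^2}{q^2}\frac{H^2}{h\HH}.
\end{equation}
They test the factor $\eta$ by assigning the values $1$ and $\eta$ to the cells of a Voronoi grid according to the parity of their indices, and observe linear growth in $\eta$ on a fixed grid. The contrast can be removed from bounds of this type under quasi-monotonicity conditions~\cite{DSW,PS}, or by spectral coarse spaces whose dimension is dictated by the coefficient~\cite{GenEO,FLS}. Concerning lower bounds, we mention~\cite{Brenner} for overlapping methods with constant coefficients, and~\cite{XZ} for the description of the best coarse space of a given dimension by an eigenvalue problem. Multigrid for random resistor networks was studied numerically in~\cite{EGS}. We are not aware of matching upper and lower bounds for these preconditioners, explicit in both the contrast and the discretization parameters, for an unresolved random medium.

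Our aim is to prove such bounds for an idealization of the experiment in~\cite{AHPS}. The fine grid is the hexagonal Voronoi grid with $N$ elements, and each element independently has coefficient $\eta$ with probability $\theta\in(0,1)$ and coefficient $1$ otherwise. Writing $V_H$ for the piecewise polynomial coarse space, we obtain the following orders for $K(P_{ad})$, with constants that may depend on $\theta$ but not on $\eta$:
\begin{center}
\begin{tabular}{c||c|c}
 & Lower bound, any coarse space & Upper bound,\\
 & of dimension at most $\dim V_H$ & coarse space $V_H$\\ \hline
$\theta<1/2$ & $\eta\,\Phi$ & $\eta\,\Phi$\\
$\theta=1/2$ & $\sqrt\eta\,\Phi$ & $\sqrt\eta\,\Phi+p^2\eta^\beta\log N$\\
$\theta>1/2$ & $\Phi$ & $\Phi+p^2\eta\log N$
\end{tabular}
\end{center}
The lower bounds hold with probability at least $1-e^{-\dim V_H}$. They require that $H/(q\HH)$ exceed a constant and that the subdomains be chosen independently of the coefficient, as is automatic for element-wise local solvers. The upper bounds hold with probability at least $1-1/N$ under Assumption~\ref{ass:grids} below. For element-wise solvers and fixed $q$ we also show that the logarithmic term in the last line is sharp when $H^2/h^2\ge\log N$.

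Thus, below the percolation threshold, \eqref{eq:known} is attained by typical coefficients, and no spectral or multiscale coarse space of the same dimension improves its order. Above the threshold the product becomes a sum. Equal volume fractions, as used in~\cite{AHPS}, lie exactly at the threshold, where \eqref{eq:known} can be improved by the factor $\sqrt\eta$ and by no more.

The explanation is that the local solvers see the mean penalty weight, which is of order $\eta$, whereas slowly varying functions see the effective conductivity, which is of order $1$, $\sqrt\eta$ or $\eta$. The value $\sqrt\eta$ is the classical consequence of the duality of Keller and Dykhne~\cite{Keller,Dykhne}, and Armstrong, Kuusi and Loher~\cite{AKL} have recently shown in great generality that homogenization occurs at a scale polynomial in the contrast. Our lower bound needs an estimate at every scale, uniformly in $\eta$. We obtain it by the Russo--Seymour--Welsh argument of Tassion~\cite{Tassion}, which Biskup, Ding and Goswami~\cite{BDG} previously adapted to effective resistances in a different model. Above the threshold we prove a Poincar\'e inequality for both phases together, uniformly in $\eta$; see~\cite{Barlow} for such inequalities on a supercritical cluster.

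Sections~\ref{sec:DG} and~\ref{sec:AS} describe the discretization and the preconditioner. Section~\ref{sec:back} states the probabilistic estimates, whose proofs occupy the two appendices. In Section~\ref{sec:prelim} we relate the condition number to a resistor network, and in Section~\ref{sec:cond} we prove the main results.

\section{DG method on hexagonal grids}\label{sec:DG}

Let $e_1=(1,0)$, $e_2=(1/2,\sqrt3/2)$, and let $\LL:=\mathbb Ze_1+\mathbb Ze_2$ be the triangular lattice, whose points we call \emph{sites}. Its graph distance is given by the norm $|ie_1+je_2|:=\max\{|i|,|j|,|i+j|\}$, and we write $x\sim y$ if $|x-y|=1$. \emph{Rows} and \emph{columns} are obtained by fixing $j$ and $i$, respectively. For an integer $r\ge1$, a \emph{box of side $r$} is a lattice translate of $\{ie_1+je_2:0\le i,j<r\}$, and
\[
B_r(z):=\{x\in\LL:|x-z|\le r\},\qquad A_r(z):=B_{2r}(z)\setminus B_r(z).
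\]
We omit $z$ when $z=0$. Paths and circuits are self-avoiding and are identified with their sets of sites.

Let $\Omega:=\{se_1+te_2:0<s,t<1\}$, $h:=1/n$ with $n\ge2$, $\LL_h:=\{x\in\LL:hx\in\overline\Omega\}$ and $N:=|\LL_h|=(n+1)^2$. The grid $\cT_h$ consists of the Voronoi cells $\kappa_x\subset\Omega$ of the points $hx$, $x\in\LL_h$. These are regular hexagons, except for those cut by $\partial\Omega$. Two elements share a face exactly when their sites are adjacent. The set of faces is denoted by $\cF_h$.

Fix $\theta\in(0,1)$ and let $\eta>1$. Each $x\in\LL$ is independently \emph{high}, $\rho_x=\eta$, with probability $\theta$, and \emph{low}, $\rho_x=1$, otherwise. We set $\rho|_{\kappa_x}:=\rho_x$ and consider $-\nabla\cdot(\rho\nabla u)=f$ in $\Omega$ with $u=0$ on $\partial\Omega$. Let $V_h$ be the space of functions that belong on each element to $\cP_p$, the polynomials of total degree at most $p\ge1$. The interior penalty form of~\cite{AHPS} is
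\begin{align*}
\cA_h(v,w):={}&\int_\Omega\rho\,\nabla_hv\cdot\nabla_hw+\int_{\cF_h}\sigma\jump v\cdot\jump w\\
&-\int_{\cF_h}\langle\rho\rangle\bigl(\avg{\nabla_hv}\cdot\jump w+\avg{\nabla_hw}\cdot\jump v\bigr).
\end{align*}
Here $\jump\cdot$, $\avg\cdot$ and $\langle\cdot\rangle$ are the jump, the arithmetic mean and the harmonic mean across a face, with the usual one-sided meaning on $\partial\Omega$, and $\sigma:=C_\sigma\langle\rho\rangle p^2/\langle\operatorname{diam}\kappa\rangle$ with $C_\sigma$ fixed and sufficiently large.

The constants $c,C$, and those hidden in $\lesssim$, $\gtrsim$ and $\eqsim$, may depend on $\theta$, on $C_\sigma$ and on the constants in Assumption~\ref{ass:grids}, but on nothing else. By~\cite[Lemma 5.1]{AHPS},
\begin{equation}\label{eq:norm}
\cA_h(v,v)\eqsim\|v\|_{h,\rho}^2:=\int_\Omega\rho|\nabla_hv|^2+\int_{\cF_h}\sigma|\jump v|^2\qquad\forall\,v\in V_h.
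\end{equation}
We use the trace and Poincar\'e inequalities on the elements, and the following approximation result~\cite{BS}. If $S$ is a square of side $s$, $k\in\{1,2\}$ and $w\in H^k(S)$, then there is $\pi\in\cP_p$ with
\begin{equation}\label{eq:approx}
\|w-\pi\|_{L^2(S)}+(s/p)\|\nabla(w-\pi)\|_{L^2(S)}\lesssim(s/p)^k|w|_{H^k(S)}.
\end{equation}

\section{Non-overlapping additive Schwarz preconditioner}\label{sec:AS}

Let $\cT_\HH=\{\Omega_i\}_{i\ge1}$ be a deterministic partition of $\Omega$ into unions of elements, and put $\HH:=\max_i\operatorname{diam}\Omega_i\ge h$. The \emph{massively parallel} case is $\cT_\HH=\cT_h$.

\medskip
\textbf{Local solvers.} The space $V_i$ consists of the functions in $V_h$ that vanish outside $\Omega_i$. It carries a symmetric positive definite form $\cA_i$.

\medskip
\textbf{Coarse solver.} The space $V_0$ is any subspace of $V_h$, possibly depending on $\rho$, and carries a symmetric positive definite form $\cA_0$. For a non-nested coarse grid, $V_0$ is the range of the prolongation.

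\medskip
Define $P_i:V_h\to V_i$ by $\cA_i(P_iv,w)=\cA_h(v,w)$ for all $w\in V_i$. Then $P_{ad}:=\sum_{i\ge0}P_i$, and $K(P_{ad})$ is the ratio of its extreme eigenvalues. The solvers are \emph{exact} if every $\cA_i$ is the restriction of $\cA_h$. Our main lower bound needs no further hypotheses. The other results concern the method of~\cite{AHPS} in the following setting.

\begin{assumption}\label{ass:grids}
\begin{enumerate}
\item[(a)] For every $i$ and every $w\in H^1(\Omega_i)$,
\[
\|w\|_{L^2(\partial\Omega_i)}^2\lesssim\HH^{-1}\|w\|_{L^2(\Omega_i)}^2+\HH\|\nabla w\|_{L^2(\Omega_i)}^2 .
\]
\item[(b)] $\cT_H=\{\cD_j\}$ is a deterministic partition of $\Omega$ into unions of subdomains. Each $\cD_j$ lies in a square $S_j$ of side $H\le2$, and these squares have bounded overlap.
\item[(c)] The solvers are exact and $V_0=V_H:=\{v:v|_{\cD_j}\in\cP_q\ \forall j\}$, where $1\le q\le p$ and $q\HH\le H$.
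\end{enumerate}
\end{assumption}

Condition (a) holds automatically in the massively parallel case. Conditions (b) and (c) imply
\begin{equation}\label{eq:dim}
\dim V_H\lesssim q^2/H^2,\qquad p^2\le p^2\HH/h\le\Phi\le4p^2/h^2 .
\end{equation}

\section{Analytical background}\label{sec:back}

For an edge $e=\{x,y\}$ of $\LL$ we set $c_e:=\min\{\rho_x,\rho_y\}$, which is within a factor two of the harmonic mean, and $|\nabla_eu|:=|u_x-u_y|$. The network energy on $Q\subset\LL$ is
\[
\cE_Q(u):=\sum_{e\subset Q}c_e|\nabla_eu|^2,\qquad\cE:=\cE_\LL .
\]
A \emph{metric} is a finitely supported function $g:\LL\to[0,\infty)$. Given positive weights $a$, we write $\|g\|_a^2:=\sum_xa_xg_x^2$ and $g(\gamma):=\sum_{x\in\gamma}g_x$. For a finite family $\Gamma$ of non-empty finite sets of sites, let
\[
\ell_a(\Gamma):=\max_{g\ne0}\ \min_{\gamma\in\Gamma}\ \frac{g(\gamma)}{\|g\|_a},\qquad\ell_a(\emptyset):=\infty .
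\]
This is the square root of a weighted vertex extremal length, cf.~\cite{Duffin,Schramm}. It is non-increasing in $a$ and depends only on the weights on $\bigcup\Gamma$, where any maximizer is supported. The next lemma is classical; we include its proof for completeness.

\begin{lemma}\label{lem:el}
\begin{enumerate}
\item[(i)] If every union $\gamma_1\cup\dots\cup\gamma_k$ with $\gamma_i\in\Gamma_i$ contains a member of $\Gamma$, then $\ell_a(\Gamma)\le\sum_i\ell_a(\Gamma_i)$.
\item[(ii)] $\min_i\ell_a(\Gamma_i)\le k\,\ell_a(\Gamma_1\cup\dots\cup\Gamma_k)$.
\item[(iii)] If the sets $\bigcup\Gamma_i$ are disjoint and every member of $\Gamma$ contains a member of each $\Gamma_i$, then $\ell_a(\Gamma)^2\ge\sum_i\ell_a(\Gamma_i)^2$.
\item[(iv)] Let $\Gamma$ consist of the paths in a finite connected set $G$ between non-empty subsets $S$ and $S'$. Let $\Gamma'$ be a family of subsets of $G$ such that a set meets all members of $\Gamma$ if and only if it contains a member of $\Gamma'$. Then $\ell_a(\Gamma)\,\ell_{1/a}(\Gamma')=1$.
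\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is immediate. For (ii) and (iii), add maximizers $g_i$ for the non-empty $\Gamma_i$, normalized by $\|g_i\|_a=1/\ell_a(\Gamma_i)$ and by $\|g_i\|_a=\ell_a(\Gamma_i)$, respectively.

For (iv), let $g,g'$ be metrics, and let $\phi(x)$ be the least $g$-length of a path in $G$ from $S$ to $x$. For $0<t\le\min_\Gamma g(\gamma)$, the set $\{x:\phi(x)-g_x<t\le\phi(x)\}$ contains the first site of each $\gamma\in\Gamma$ at which $\phi\ge t$. It therefore contains a member of $\Gamma'$. Integration in $t$ gives
\[
\min_\Gamma g(\gamma)\,\min_{\Gamma'}g'(\gamma')\le\sum_xg_xg_x'\le\|g\|_a\|g'\|_{1/a},
\]
so the product in (iv) is at most $1$. Conversely, let $g$ minimize $\|g\|_a$ subject to $g(\gamma)\ge1$ for all $\gamma\in\Gamma$. There are Lagrange multipliers $\mu_\gamma\ge0$, vanishing unless $g(\gamma)=1$, with $a_xg_x=\sum_{\gamma\ni x}\mu_\gamma$. Hence $\sum_\gamma\mu_\gamma=\|g\|_a^2$. The metric $g':=ag$ satisfies $g'(\gamma')\ge\|g\|_a^2$ on $\Gamma'$ and $\|g'\|_{1/a}=\|g\|_a$. Thus $\ell_{1/a}(\Gamma')\ge\|g\|_a=1/\ell_a(\Gamma)$.
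\end{proof}

Let $\cR_r(z)$ be the family of paths in $A_r(z)$ from distance $r+1$ to distance $2r$ from $z$; each has at least $r$ sites. Let $\cC_r(z)$ be the family of circuits in $A_r(z)$ surrounding $z$. Since $\LL$ is a planar triangulation, these two families satisfy the hypothesis of (iv). The same is true in a box or a ball whose boundary is divided into four arcs, for the paths joining one pair of opposite arcs and those joining the other pair. We refer to this as the \emph{Hex property}; see~\cite[Chapter 2]{Kesten}.

We now state the two probabilistic results on which the analysis rests. They are proved in Appendices~\ref{app:crit} and~\ref{app:off}, respectively.

\begin{theorem}\label{thm:crit}
Let $\theta=1/2$ and $a:=\rho/\sqrt\eta$. There are absolute constants $C$ and $\beta_0$ such that
\begin{align}
\PP\bigl(\ell_a(\cR_r)\ge1/C\bigr)&\ge1/C&&\text{for all }r\ge1,\label{eq:rsw}\\
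\PP\bigl(\ell_a(\cC_r)>C\bigr)&\le\exp\bigl(-r^2/(C\eta^{2\beta_0+1})\bigr)&&\text{for all }r\ge C\eta^{\beta_0}.\label{eq:whp}
\end{align}
\end{theorem}

\begin{theorem}\label{thm:off}
\begin{enumerate}
\item[(i)] If $\theta<1/2$, then $\PP(\ell_\rho(\cR_r)\ge c)\ge1/2$ for all $r\ge C$.
\item[(ii)] If $\theta>1/2$, there are random variables $X_z$, $z\in\LL$, with $\PP(X_z\ge t)\le Ce^{-ct}$, such that for every box $Q$ of side $r\ge2$ and every $u:Q\to\mathbb R$,
\begin{equation}\label{eq:poinc}
\min_{\bar u\in\mathbb R}\sum_{x\in Q}(u_x-\bar u)^2\lesssim\Bigl(\frac{r^2}{\eta}+\max_{z\in Q}X_z\Bigr)\cE_Q(u).
\end{equation}
\end{enumerate}
\end{theorem}

\section{Preliminary results}\label{sec:prelim}

The results of this section hold for every realization of $\rho$. On $V_h$ we introduce the Hilbert norm $\tn v^2:=\sum_{i\ge1}\|v\mathbf 1_{\Omega_i}\|_{h,\rho}^2$, and we set
\[
\Theta:=\max_{0\ne v\in V_h}\ \min_{v_0\in V_0}\frac{\tn{v-v_0}^2}{\|v\|_{h,\rho}^2}.
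\]
We begin with a standard observation, cf.~\cite{XZ}.

\begin{lemma}\label{lem:theta}
We have $K(P_{ad})\gtrsim\Theta$. For exact solvers, also $K(P_{ad})\lesssim1+\Theta$.
\end{lemma}

\begin{proof}
By~\cite[Lemma 2.5]{TW}, $\cA_h(P_{ad}^{-1}v,v)$ is the minimum of $\sum_{i\ge0}\cA_i(v_i,v_i)$ over all decompositions $v=\sum_{i\ge0}v_i$ with $v_i\in V_i$. In any such decomposition, $v_i=(v-v_0)\mathbf 1_{\Omega_i}$ for $i\ge1$. Applying the formula to a function $w\in V_i$ gives $\cA_h(w,w)\le\lambda_{\max}\cA_i(w,w)$. By~\eqref{eq:norm}, therefore,
\[
\min_{v_0\in V_0}\tn{v-v_0}^2\lesssim\lambda_{\max}\cA_h(P_{ad}^{-1}v,v)\lesssim K(P_{ad})\|v\|_{h,\rho}^2 .
\]
Since a face touches at most two subdomains, $\|w\|_{h,\rho}^2\le2\tn w^2$ on $V_h$. For exact solvers it follows that
\[
\sum_{i\ge0}\cA_i(v_i,v_i)\eqsim\|v_0\|_{h,\rho}^2+\tn{v-v_0}^2\eqsim\|v\|_{h,\rho}^2+\tn{v-v_0}^2,
\]
which gives the second claim.
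\end{proof}

An edge of $\LL_h$ is an \emph{interface edge} if its two elements lie in different subdomains. Let $J_r(z)$ be the number of interface edges in $B_{r-1}(z)$ whose ends are both high.

\begin{lemma}\label{lem:lower}
Let $r\ge2$, and let $B_{3r}(z_0),\dots,B_{3r}(z_M)$ be disjoint subsets of $\LL_h$. Suppose that the restriction of $V_0$ to the elements of these balls has dimension at most $M$. Then
\[
K(P_{ad})\gtrsim p^2\eta\min_{0\le k\le M}J_r(z_k)\,\ell_\rho(\cR_r(z_k))^2 .
\]
\end{lemma}

\begin{proof}
Fix $z=z_k$ and write $\ell:=\ell_\rho(\cR_r(z))$. Take a metric $g$ on $A_r(z)$ with $\|g\|_\rho=1/\ell$ and $g(\gamma)\ge1$ on $\cR_r(z)$. Let $u_x$ be the smaller of $1$ and the least $g$-length of a path from $x$ to $\LL\setminus B_{2r}(z)$. Then $u=1$ on $B_r(z)$, $u=0$ outside $B_{2r}(z)$, and $|u_x-u_y|\le\max\{g_x,g_y\}$ for $x\sim y$. Consequently $\cE(u)\le6\ell^{-2}$.

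We lift $u$ to $V_h$ by a device familiar from quasi-monotone interpolation~\cite{DSW}. At a vertex $\xi$ of the hexagonal tiling three mutually adjacent cells meet; let $y(\xi)$ be one of their sites with the largest coefficient. If $\xi$ is a vertex of a hexagon $\kappa_x$, the piecewise linear hat function of $\xi$ on $\partial\kappa_x$ is locally the trace of an affine function. A partition of unity on a reference hexagon thus extends it to a smooth function $\lambda_{x,\xi}$ with $|\lambda_{x,\xi}|_{H^j(\mathbb R^2)}\lesssim h^{1-j}$, $j=1,2$. By~\eqref{eq:approx} and the trace inequality there is $\pi_{x,\xi}\in\cP_p$ with
\begin{equation}\label{eq:hat}
\|\nabla\pi_{x,\xi}\|_{L^2(\kappa_x)}^2+\frac{p^2}{h}\|\pi_{x,\xi}-\lambda_{x,\xi}\|_{L^2(\partial\kappa_x)}^2\lesssim1 .
\end{equation}
Define
\[
w_k|_{\kappa_x}:=u_x+\sum_\xi(u_{y(\xi)}-u_x)\,\pi_{x,\xi}\quad\text{for }x\in B_{2r+1}(z),
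\]
and $w_k:=0$ elsewhere. The same formula with $\lambda_{x,\xi}$ in place of $\pi_{x,\xi}$ defines a continuous function vanishing on $\partial\Omega$. Moreover $\sigma\lesssim\rho_xp^2/h$ on $\partial\kappa_x$, and either $y(\xi)=x$ or $\{x,y(\xi)\}$ is an edge with $c_e=\rho_x$. Hence \eqref{eq:hat} yields
\[
\|w_k\|_{h,\rho}^2\lesssim\sum_x\rho_x\sum_\xi(u_{y(\xi)}-u_x)^2\lesssim\cE(u)\lesssim\ell^{-2}.
\]
On the other hand, $w_k=1$ on the elements of $B_{r-1}(z)$, so that $\tn{w_k}^2\gtrsim p^2\eta J_r(z)$.

The supports of $w_0,\dots,w_M$ share no face. These functions are therefore orthogonal for both norms, and the smallest ratio $\tn{w_k}/\|w_k\|_{h,\rho}$ is a lower bound for the ratio on their span. By the dimension hypothesis, the span contains some $v\ne0$ that is $\tn\cdot$-orthogonal to $V_0$. For this function $\min_{v_0}\tn{v-v_0}=\tn v$, and Lemma~\ref{lem:theta} applies.
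\end{proof}

\begin{lemma}\label{lem:upper}
Let Assumption~\ref{ass:grids} hold and let $r\ge1$ be an integer. Suppose that for every $u:\LL\to\mathbb R$ vanishing outside $\LL_h$ there are numbers $U_z$, $z\in r\LL$, with
\begin{equation}\label{eq:hyp}
\sum_{z\in r\LL}\sum_{x\in B_r(z)}(u_x-U_z)^2\le\Lambda_0\,\cE(u),\qquad
\sum_{|z-z'|=r}(U_z-U_{z'})^2\le\Lambda_1\,\cE(u).
\end{equation}
Then $K(P_{ad})\lesssim p^2(1+\eta\Lambda_0)+\eta\Lambda_1\Phi$.
\end{lemma}

\begin{proof}
Let $v\in V_h$ with $\|v\|_{h,\rho}=1$. Let $u_x$ be its mean on $\kappa_x$, and put $u=0$ outside $\LL_h$. The trace and Poincar\'e inequalities give
\begin{equation}\label{eq:t1}
h^{-1}\sum_{x\in\LL_h}\rho_x\|v-u_x\|_{L^2(\partial\kappa_x)}^2\lesssim1 .
\end{equation}
Every face has length $\eqsim h$, and every site of $\LL_h$ with a neighbour outside $\LL_h$ has a boundary face. Thus \eqref{eq:t1} and the jump terms in~\eqref{eq:norm} imply $\cE(u)\lesssim1$.

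Let $w$ be the continuous piecewise linear function on the triangulation with vertices $hr\LL$ that takes the value $U_z$ at $hz$. Then $\|\nabla w\|_{L^2(\mathbb R^2)}^2\lesssim\Lambda_1$. For each site $x$, the value $w(hx)$ is a convex combination of values $U_z$ with $x\in B_r(z)$. As $w$ is affine on every triangle of $h\LL$, we obtain
\begin{equation}\label{eq:t2}
h^{-1}\sum_{x\in\LL_h}\|u_x-w\|_{L^2(\partial\kappa_x)}^2\lesssim\sum_{x\in\LL_h}(u_x-w(hx))^2+\|\nabla w\|_{L^2(\Omega)}^2\lesssim\Lambda_0+\Lambda_1 .
\end{equation}
Define $v_0\in V_H$ on $\cD_j$ by applying~\eqref{eq:approx} to $w$ on $S_j$, with $k=1$ and degree $q$. Assumption~\ref{ass:grids} gives $\|\nabla_hv_0\|_{L^2(\Omega)}^2\lesssim\Lambda_1$ and
\begin{equation}\label{eq:t3}
\frac{p^2}h\sum_i\|w-v_0\|_{L^2(\partial\Omega_i)}^2\lesssim\frac{p^2}h\Bigl(\frac{H^2}{q^2\HH}+\HH\Bigr)\Lambda_1\lesssim\Phi\Lambda_1,
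\end{equation}
with traces taken from inside $\Omega_i$. Since $v_0$ has no jumps within a subdomain,
\[
\tn{v-v_0}^2\lesssim1+\eta\|\nabla_hv_0\|_{L^2(\Omega)}^2+\sum_i\|\sigma^{1/2}(v-v_0)\|_{L^2(\partial\Omega_i)}^2 .
\]
In the last term write $v-v_0=(v-u)+(u-w)+(w-v_0)$ and use \eqref{eq:t1}--\eqref{eq:t3}. The claim follows from $p^2\le\Phi$ and Lemma~\ref{lem:theta}.
\end{proof}

\section{Condition number estimates}\label{sec:cond}

We define the exponent
\[
\chi:=1\ \text{ if }\theta<1/2,\qquad\chi:=1/2\ \text{ if }\theta=1/2,\qquad\chi:=0\ \text{ if }\theta>1/2 .
\]

\begin{theorem}[Lower bound for every coarse space]\label{thm:lower}
There is $c_0=c_0(\theta)>0$ with the following property. Let $\eta>1$, let $\cT_\HH$ be any deterministic partition into unions of elements, and let $1\le M\le c_0\HH^{-2}$ be an integer. With probability at least $1-e^{-M}$,
\[
K(P_{ad})\gtrsim\eta^\chi\,\frac{p^2}{Mh\HH}
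\]
simultaneously for all $p\ge1$, all $V_0\subset V_h$ with $\dim V_0\le M$, and all choices of the forms $\cA_i$.
\end{theorem}

\begin{proof}
There are $r_0\ge2$ and $c>0$ such that
\begin{equation}\label{eq:cap}
\PP\bigl(\ell_\rho(\cR_r)^2\ge c\,\eta^{\chi-1}\bigr)\ge c\qquad\forall\,r\ge r_0 .
\end{equation}
For $\theta<1/2$ this is Theorem~\ref{thm:off}(i). For $\theta=1/2$ it is~\eqref{eq:rsw}, because $\ell_\rho^2=\eta^{-1/2}\ell_a^2$. For $\theta>1/2$ it follows by taking $g=1$ on $A_r$.

Let $k:=\lceil\HH/h\rceil$, $r\ge\max\{r_0,4k\}$ and $B_{3r}(z)\subset\LL_h$. Among any $k+1$ consecutive edges of a row there is an interface edge. The ball $B_{r-1}(z)$ has at least $r$ rows, each with at least $r-1$ edges, so it contains at least $r^2/(8k)$ interface edges. The proportion of them with two high ends has mean $\theta^2$. It is therefore at least $\theta^2/2$ with probability at least $\theta^2/2$, independently of the sites in $A_r(z)$. Together with~\eqref{eq:cap}, this shows that
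\begin{equation}\label{eq:goodball}
\eta\,J_r(z)\,\ell_\rho(\cR_r(z))^2\gtrsim\eta^\chi r^2h/\HH
\end{equation}
with probability at least some $\pi_0=\pi_0(\theta)>0$. These events are independent for disjoint balls.

Take $r:=\lfloor c_1\sqrt{N/M}\rfloor$, with $c_1$ so small that $\LL_h$ contains at least $8M/\pi_0$ disjoint balls of radius $3r$. Since $\sqrt{N/M}\ge c_0^{-1/2}\HH/h$, a small $c_0$ ensures $r\ge\max\{r_0,4k\}$. By Chernoff's bound, with probability at least $1-e^{-M}$, at least $4M$ of the balls satisfy~\eqref{eq:goodball}. Lemma~\ref{lem:lower} and $r^2\eqsim1/(Mh^2)$ complete the proof.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumption~\ref{ass:grids} hold. Then $K(P_{ad})\lesssim\eta\Phi$ for every realization of $\rho$. If $\theta\ge1/2$, then with probability at least $1-1/N$,
\[
K(P_{ad})\lesssim\eta^\chi\Phi+p^2\eta^\beta\log N,
\]
where $\beta=1$ for $\theta>1/2$, and $\beta$ is an absolute constant for $\theta=1/2$.
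\end{theorem}

\begin{proof}
The first claim is the bound~\eqref{eq:known} of~\cite{AHPS} in the present setting. It follows from Lemma~\ref{lem:upper} with $r=1$ and $U=u$.

Let $\theta>1/2$. With probability at least $1-1/N$ we have $X_z\lesssim\log N$ on $B_{6n}$. Put $r:=\min\{\lceil\sqrt{\eta\log N}\rceil,n\}$. For $z\in r\LL$, let $U_z$ be the minimizer in~\eqref{eq:poinc} for the box of side $2r+1$ centred at $z$. These boxes contain $B_r(z)$ and have bounded overlap, and those meeting $\LL_h$ lie in $B_{6n}$. Hence the first bound in~\eqref{eq:hyp} holds with $\Lambda_0\lesssim\log N$. If $|z-z'|=r$, then $B_r(z)\cap B_r(z')$ has $\gtrsim r^2$ sites. The second bound therefore holds with
\[
\Lambda_1\lesssim r^{-2}\log N\lesssim\eta^{-1}+h^2\log N .
\]
Lemma~\ref{lem:upper} and~\eqref{eq:dim} give the result.

Let $\theta=1/2$, and put $r:=\lceil C_1\eta^{\beta_0+1/2}\sqrt{\log N}\rceil$. There are $O(N)$ points $z\in r\LL$ for which $B_{2r}(z)$ meets $\LL_h$. If $C_1$ is large, \eqref{eq:whp} shows that $\ell_a(\cC_r(z))\le C$ for all of them, with probability at least $1-1/N$. Given $u$, define
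\[
g_x:=\sum_{y\sim x,\ \rho_y\ge\rho_x}|u_x-u_y|,\qquad G_z:=\sum_{x\in B_{2r}(z)}\rho_xg_x^2 .
\]
Then $\sum_{z\in r\LL}G_z\lesssim\cE(u)$, and the oscillation of $u$ on any path or circuit $\gamma$ is at most $g(\gamma)$. Thus for each $z\in r\LL$ there is $\gamma_z\in\cC_r(z)$ with
\[
(\operatorname{osc}_{\gamma_z}u)^2\lesssim\eta^{-1/2}G_z ;
\]
if $B_{2r}(z)$ misses $\LL_h$, any circuit will do. Let $U_z$ be a value of $u$ on $\gamma_z$.

If $|z-z'|=r$, then $\gamma_z$ and $\gamma_{z'}$ both surround $z$. Neither lies inside the other, because on the line through $z$ and $z'$ each has a site at distance greater than $2r$ from the other centre. So they intersect, and $\Lambda_1\lesssim\eta^{-1/2}$. Next, the row of $B_{2r}(z)$ through a site $x\in B_r(z)$ meets $\gamma_z$. Hence $(u_x-U_z)^2\lesssim G_z+r\sum_yg_y^2$, with the sum taken over that row. Summing over $x$ and $z$ gives $\Lambda_0\lesssim r^2$. Lemma~\ref{lem:upper} now yields the claim with $\beta=2\beta_0+2$.
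\end{proof}

Taking $M=\dim V_H$ in Theorem~\ref{thm:lower} and recalling~\eqref{eq:dim}, we obtain the following two-sided estimate.

\begin{corollary}\label{cor:main}
Let Assumption~\ref{ass:grids} hold, with $H/(q\HH)$ larger than a suitable constant. If $\theta\ge1/2$, suppose also that $H^2/(q^2h\HH)\ge\eta^{\beta-\chi}\log N$. Then, with probability at least $1-1/N-e^{-\dim V_H}$,
\[
K(P_{ad})\eqsim\eta^\chi\,\frac{p^2}{q^2}\frac{H^2}{h\HH},
\]
and no other choice of the forms $\cA_i$ and of a coarse space of dimension at most $\dim V_H$ reduces the condition number by more than a constant factor.
\end{corollary}

Finally, we show that an additive term is needed in Theorem~\ref{thm:upper}. It is caused by rare islands of high sites.

\begin{theorem}\label{thm:log}
Let Assumption~\ref{ass:grids} hold with $\cT_\HH=\cT_h$, and put $R:=\min\{H/h,\sqrt{\log N}\}$. If $R/q$ exceeds a suitable constant, then with probability at least $1-1/N$,
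\[
K(P_{ad})\gtrsim\eta\,p^2R^2/q^2 .
\]
\end{theorem}

\begin{proof}
Choose $c_1\in(0,1)$ so small that any prescribed pattern of high and low sites in a box of side $\lfloor c_1R\rfloor$ has probability at least $N^{-1/2}$. The elements of such a box meet a bounded number of coarse elements, so the restriction of $V_H$ to them has dimension at most $M$, for some $M\eqsim q^2$. If $R/q$ is large, the box contains $M+1$ disjoint balls $B_{3r}(z_k)$ with $2\le r\eqsim R/q$. Prescribe that the sites of the balls $B_r(z_k)$ be high and all other sites of the box low. Then $J_r(z_k)\gtrsim r^2$ and $\ell_\rho(\cR_r(z_k))\gtrsim1$, and Lemma~\ref{lem:lower} gives the bound. There are $\gtrsim N/\log N$ disjoint boxes in $\LL_h$. The pattern occurs in none of them with probability at most $\exp(-c\sqrt N/\log N)$, which is at most $1/N$ because $R$, and hence $N$, is large.
\end{proof}

\begin{remark}
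Let $\theta>1/2$ in the setting of Theorem~\ref{thm:log}, and allow the constants to depend on $q$. The three theorems together show that, for any $\eta>1$, with probability at least $1-2/N-e^{-\dim V_H}$,
\[
K(P_{ad})\eqsim p^2\Bigl(\frac{H^2}{h^2}+\eta\min\Bigl\{\frac{H^2}{h^2},\log N\Bigr\}\Bigr).
\]
For $\theta=1/2$ we have not determined the best exponent $\beta$. Nor have we tracked the constants as $\theta\to1/2$.
\end{remark}

\begin{remark}
By Theorem~\ref{thm:log}, linear growth in $\eta$ on a fixed grid is to be expected for every $\theta$, so it does not indicate that the product in~\eqref{eq:known} is sharp. In the non-aligned test of~\cite[Table 2]{AHPS} with $p=1$, the condition number grows by the factors $2.6$, $8.0$ and $9.8$ over the three decades from $\eta=10$ to $\eta=10^4$. This is compatible with a crossover from $\sqrt\eta$ to $\eta$, although that grid is small and is not covered by our theorems.
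\end{remark}

\appendix
\section{Proof of Theorem~\ref{thm:crit}}\label{app:crit}

Here $\theta=1/2$, so that $a$ and $1/a$ have the same law. Steps 1--4 follow the scheme of~\cite{Tassion,BDG}. Steps 5 and 6 give, for this model and up to constant factors, an elementary substitute for the polynomial homogenization estimate of~\cite{AKL}.

For $C\ge1$, call a family $\Gamma$ \emph{$C$-short} if $\PP(\ell_a(\Gamma)\le C)\ge1/C$, and \emph{short} if this holds with an absolute constant. The notion is invariant under lattice symmetries and obeys three rules.
\begin{enumerate}
\item[(R1)] In the situation of Lemma~\ref{lem:el}(i), if all $\Gamma_i$ are $C$-short, then $\Gamma$ is $kC^k$-short. Indeed, the events $\{\ell_a(\Gamma_i)\le C\}$ are increasing, and hence positively correlated by Harris' inequality~\cite{Grimmett}.
\item[(R2)] If a union of $k$ families is $C$-short, then one of them is $kC$-short, by Lemma~\ref{lem:el}(ii).
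\item[(R3)] If $\cC_r$ is $C$-short, then $\PP(\ell_a(\cR_r)\ge1/C)\ge1/C$, by Lemma~\ref{lem:el}(iv). Consequently, given $C$ and $C'$, there is $k$ such that a family is not $C'$-short if all its members cross $k$ given disjoint annuli whose circuit families are $C$-short. This follows from Lemma~\ref{lem:el}(iii) and independence.
\end{enumerate}

\textbf{Step 1.} [Crossings] Number the sides of the hexagon $B_m$ cyclically, and let $\Gamma^{ij}$ be the family of paths in $B_m$ from side $i$ to side $j$. By the Hex property, Lemma~\ref{lem:el}(iv) applies to $\Gamma^{14}$ and $\Gamma^{25}\cup\Gamma^{26}\cup\Gamma^{35}\cup\Gamma^{36}$. One of these two families is therefore $2$-short. By (R2) and symmetry, $\Gamma^{14}$ or $\Gamma^{13}$ is $8$-short. Every path in $\Gamma^{13}$ meets every path in $\Gamma^{24}$, so in both cases $\Gamma^{14}$ is $C_0$-short, with $C_0:=128$.

A \emph{crossing} of a ball is a path in it between two opposite sides. A \emph{star} is a union of three crossings, one for each pair of opposite sides. A star is connected and meets every crossing of its ball. By (R1), the family of stars is short.

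\smallskip
\textbf{Step 2.} [From links to circuits] For $y\in\LL$ with $m\le|y|\le2m$, an \emph{$(m,y)$-link} is a connected subset of $B_{3m}$ containing a crossing of $B_m$ and a crossing of $B_m(y)$. We claim that there is an absolute power of two $b_0$ with the following property: if the $(m,y)$-links are $C$-short and $b_0m\le r\le bm$, then $\cC_r$ is $C'$-short, with $C'$ depending only on $C$ and $b$.

The rotations of $y$ by multiples of $\pi/3$ generate a triangular sublattice. For large $b_0$ it contains a closed nearest-neighbour walk $(z_i)$ of $O(b)$ steps that winds once around the origin and satisfies $B_{3m}(z_i)\subset A_r$. Take a star in each $B_m(z_i)$, and a rotated and translated link between each $z_i$ and $z_{i+1}$. Consecutive stars are then joined within $B_{3m}(z_i)$. The union therefore contains a closed walk in $A_r$ homotopic to $(z_i)$ in the punctured plane, and hence a member of $\cC_r$. The claim follows from (R1).

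\smallskip
\textbf{Step 3.} [Two constructions of links] Let $m\ge2$ be a power of two. Write $[t,j]$ for the point of row $j$ with Cartesian abscissa $t$; for even $j$ it is a site exactly when $t\in\mathbb Z$. Let $\Gamma_m(I)$ be the family of bottom-to-top crossings of $B_m$ whose top end has abscissa in $I$. Let $\alpha_m\le m/2$ be the least integer $\alpha\ge0$ for which $\Gamma_m([-\alpha,\alpha])$ is $2C_0$-short. By minimality, (R2) applied twice, and reflection,
\begin{equation}\label{eq:alpha}
\Gamma_m([-\alpha_m,\alpha_m])\ \text{ and }\ \Gamma_m([\alpha_m,\infty))\ \text{ are $4C_0$-short.}
\end{equation}
Call $m\ge4$ \emph{regular} if $\alpha_m+1\le4(\alpha_{m/2}+1)$.

\emph{(a) If $m$ is regular, the $(m,[0,m])$-links are short.} Put $\alpha:=\alpha_{m/2}$. The integers in $[-\alpha_m,\alpha_m]$ are covered by at most eight intervals $I=[t-\alpha,t+\alpha]$ with $t\in\mathbb Z$ and $|t|\le m/2$. By (R2), $\Gamma_m(I)$ is short for one of them. Consider the ball of radius $m/2$ centred at the site $[t,m/2]$; its bottom and top sides lie in rows $0$ and $m$. In this ball take a star, together with one path from the translate of $\Gamma_{m/2}([\alpha,\infty))$ and one from each of its three images under the reflections in the two axes. Their union $Y$ is connected. In each of the rows $0$ and $m$, it contains sites with abscissae $\le t-\alpha$ and $\ge t+\alpha$. By planarity, $Y$ meets every path of $\Gamma_m(I)$, and every path of the mirror image of $\Gamma_m(I)$ in row $m/2$. The union of $Y$ with two such paths is a link, and (R1) applies.

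\emph{(b) If $\cC_s$ is short and $\alpha_m\le s\le m/2$, the $(m,[0,2m])$-links are short.} Let $z$ be the site $[0,m]$. A path of $\Gamma_m([-\alpha_m,\alpha_m])$ starts at distance at least $2m$ from $z$ and ends in $B_s(z)$. It thus meets every circuit in $\cC_s(z)$, and the same is true for the mirror image of this family in row $m$. The union of two such paths and a circuit is a link, and (R1) applies again.

\smallskip
\textbf{Step 4.} [All scales] The scale $m=4$ is regular. Let $m$ be any regular scale and put $s:=b_0m$. By (a) and Step 2, $\cC_s$ is short.

Suppose that $\alpha_{2^is}\le s$ for $1\le i\le k$. By (b) and Step 2, the families $\cC_{b_02^is}$, $1\le i\le k$, are short with one common constant. For $m':=2^ks$, every path of $\Gamma_{m'}([-\alpha_{m'},\alpha_{m'}])$ crosses the disjoint annuli $A_{b_02^is}(z)$, $1\le i\le k-\log_2b_0$, around the site $z=[0,m']$. By~\eqref{eq:alpha} and (R3), $k$ is less than an absolute integer $k_0$.

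Hence there is a power of two $m'\in[2s,2^{k_0}s]$ with $\alpha_{m'}>s\ge2^{-k_0}m'$. If none of $2m',\dots,2^{k_0}m'$ were regular, we would obtain the contradiction
\[
2^{k_0}m'\ge\alpha_{2^{k_0}m'}+1>4^{k_0}(\alpha_{m'}+1)>2^{k_0}m' .
\]
So the ratio of consecutive regular scales is at most $4^{k_0}b_0$. By (a) and Step 2, $\cC_r$ is short for every $r\ge4b_0$. For smaller $r$ this follows by requiring all sites of $A_r$ to be high, so that $a\ge1$ there. Now (R3) gives~\eqref{eq:rsw}; denote its constant by $C_*$.

\smallskip
\textbf{Step 5.} [A contraction] Call a metric on a box $Q$ \emph{admissible} if
\begin{equation}\label{eq:adm}
g(\gamma)\ge|x-y|+1
\end{equation}
for every path $\gamma\subset Q$ whose ends $x,y$ are boundary sites of $Q$. Let $\nu(Q)$ be the least value of $\|g\|_a^2$ over such metrics. Since $g=1$ is admissible, $\nu(Q)\le\sqrt\eta\,|Q|$. If disjoint boxes carry admissible metrics, then~\eqref{eq:adm} holds for every path in their union whose ends are boundary sites of their boxes. To see this, split the path wherever it changes box and use the triangle inequality.

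Let $Q$ have side $5s$, with $s=5^{k-1}$. Divide it into $25$ boxes $Q_i$ of side $s$, and let $Q_0$ be the central one, with centre $z$. Then $Q_0\subset B_s(z)$ and $B_{2s}(z)\subset Q$, and every path from $Q_0$ to the boundary of $Q$ contains a member of $\cR_s(z)$. Let $g$ be the admissible metric on $Q$ assembled from the minimizers on the $Q_i$.

On the event $E:=\{\ell_a(\cR_s(z))\ge1/C_*\}$ there is a metric $g'$ on $A_s(z)$ with $\|g'\|_a\le C_*$ and $g'(\gamma)\ge1$ on $\cR_s(z)$. The metric $\max\{g\mathbf 1_{Q\setminus Q_0},10s\,g'\}$ is then admissible as well. Indeed, paths avoiding $Q_0$ are not shortened, and the others have length at least $10s\ge|x-y|+1$. Therefore
\[
\nu(Q)\le\sum_i\nu(Q_i)-\mathbf 1_E\,\nu(Q_0)+100C_*^2s^2 .
\]
The event $E$ is independent of $\nu(Q_0)$. Hence $f_k:=25^{-k}\,\mathbb E\nu(Q)$ satisfies
\[
f_k\le\Bigl(1-\frac1{25C_*}\Bigr)f_{k-1}+4C_*^2,\qquad f_0\le\sqrt\eta .
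\]
For $k:=\lceil25C_*\log\sqrt\eta\rceil$ it follows that $f_k\le F:=1+100C_*^3$. The corresponding side $L:=5^k$ satisfies $L\le5\eta^{\beta_0}$, with $\beta_0$ absolute.

\smallskip
\textbf{Step 6.} [Concentration] Let $r\ge8L$ and tile $\LL$ by boxes of side $L$. The number $n_r$ of boxes meeting $A_r$ satisfies $n_r\eqsim r^2/L^2$. Assemble $g$ from their minimizers. Removing from a path of $\cR_r$ its initial and final pieces, each contained in a single box, moves each end by less than $2L$. By~\eqref{eq:adm}, the path has $g$-length at least $r-4L\ge r/2$.

The variables $\nu(Q)/L^2$ are independent, lie in $[0,\sqrt\eta]$ and have mean at most $F$. By Hoeffding's inequality, $\|g\|_a^2\le(F+1)L^2n_r\lesssim r^2$ with probability at least $1-e^{-2n_r/\eta}$. On this event $\ell_a(\cR_r)\gtrsim1$, that is, $\ell_{1/a}(\cC_r)\lesssim1$. Since $1/a$ has the law of $a$, this proves~\eqref{eq:whp}.\qed

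\section{Proof of Theorem~\ref{thm:off}}\label{app:off}

Let $\theta\ne1/2$, and call the sites of the less likely type \emph{minority} sites. We use two standard results. First, in site percolation on $\LL$ with density below $1/2$, the cluster of a given site has at least $k$ sites with probability at most $Ce^{-ck}$; see~\cite[Section 3.4 and Theorem 5.1]{Kesten}. Second, the probability that increasing events occur with disjoint witness sets is at most the product of their probabilities~\cite{BK}.

\smallskip
\textbf{Step 1.} [Defects] Let $\delta\in(0,1)$ be a constant to be chosen. A \emph{defect at $z$} is a non-empty finite set $W$ of minority sites such that $W\subset B_{24|W|}(z)$ and $W$ can be made connected by adding at most $\delta|W|$ sites. Let $X_z$ be the supremum of the total sizes of finite families of disjoint defects at $z$. We show that
\begin{equation}\label{eq:tail}
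\PP(X_z\ge t)\le Ce^{-ct}.
\end{equation}

Let $E_k$ be the event that there is a defect of size $k$ at $z$. We estimate it by sprinkling, cf.~\cite{Grimmett}. Fix $s>0$ with $\min\{\theta,1-\theta\}+s<1/2$, and add each site to the minority independently with probability $s$. Given $E_k$, this produces a cluster of at least $k$ sites meeting $B_{24k}(z)$ with probability at least $s^{\delta k}$. Hence $\PP(E_k)\le Ck^2s^{-\delta k}e^{-c_1k}$, with $c_1>0$ independent of $\delta$. We can thus fix $\delta$ and $k_0$ such that
\[
\PP(E_k)\le e^{-c_1k/2}\ \text{ for }k\ge k_0,\qquad\sum_{k\ge k_0}e^{-c_1k/4}\le\frac12 .
\]
Disjoint defects of size less than $k_0$ have total size at most $t_0:=|B_{24k_0}|$. For $t>0$, the disjoint occurrence inequality gives
\[
\PP(X_z\ge t+t_0)\le\sum_{j\ge1}\ \sum_{\substack{k_1,\dots,k_j\ge k_0\\k_1+\dots+k_j\ge t}}\ \prod_{i=1}^je^{-c_1k_i/2}\le e^{-c_1t/4},
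\]
which proves~\eqref{eq:tail}.

\smallskip
\textbf{Step 2.} [Proof of (i)] Here the high sites are the minority. If a path in $\cR_r$ has fewer than $\delta r/2$ low sites, its high sites form a defect at $0$ of size at least $r/2$. By~\eqref{eq:tail}, for large $r$ there is no such path with probability at least $1/2$. In that case the indicator of the low sites of $A_r$ is a metric showing that $\ell_\rho(\cR_r)\ge\delta r/(2|A_r|^{1/2})\gtrsim1$.

\smallskip
\textbf{Step 3.} [Reduction of (ii)] From now on the low sites are the minority. Let $\bar u$ be the largest value of $\min_\gamma u$ over the paths $\gamma\subset Q$ joining the first and last columns. Then $u\ge\bar u$ on one such path. By the Hex property, $u\le\bar u$ on a path joining the first and last rows. We may treat $(u-\bar u)_+$ and $(u-\bar u)_-$ separately. It thus suffices to bound $\sum_Qu_x^2$ when $u\ge0$ vanishes on a path $\Sigma$ joining two opposite sides of $Q$.

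Fix $z\in Q$ with $u_z>0$, and let $Z$ be the union of a maximal family of disjoint defects at $z$, so that $|Z|\le X_z$. Call an edge \emph{strong} if each of its ends is high or belongs to $Z$. Then
\begin{equation}\label{eq:strong}
\sum_{e\subset Q\text{ strong}}\frac1{c_e}\le\frac{3r^2}\eta+6X_z .
\end{equation}

\smallskip
\textbf{Step 4.} [Level sets] For $0<t<u_z$, let $S=S_t(z)$ be the component of $z$ in $\{x\in Q:u_x>t\}$, and let $\partial S$ be the set of edges from $S$ to $Q\setminus S$. We claim that $\partial S$ contains $\gtrsim|S|^{1/2}$ strong edges.

Let $T$ be the component of $Q\setminus S$ containing $\Sigma$, and let $b$ be the number of edges between $T$ and $Q\setminus T$. All of them belong to $\partial S$. Both $T$ and $Q\setminus T$ are connected, so these edges form a minimal cut of the plane graph $Q$, that is, a cycle of its dual. They can therefore be ordered so that consecutive ones are sides of a common triangle. In particular, their ends lie in a sub-rectangle $Q'$ of $Q$ with at most $b+1$ rows and $b+1$ columns.

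If $b+1<r$, then $Q\setminus Q'$ is connected, meets $\Sigma$ and contains no edge of the cut. It therefore lies in $T$, and $S\subset Q'$. If $b+1\ge r$, we take $Q'=Q$. In both cases $|S|\le4b^2$, and the ends of the $b$ edges lie in $B_{2b}(z)$.

Suppose that fewer than $\delta b/12$ of these edges are strong. Select one end of each edge, taking a low site outside $Z$ whenever the edge is not strong. The selected sites form a connected set, because consecutive ones lie in a common triangle. Those selected for the edges that are not strong form a set $W$ with $|W|\ge b/12$, and the remaining ones number at most $\delta b/12\le\delta|W|$. So $W$ is a defect at $z$ disjoint from $Z$. This contradicts maximality and proves the claim.

\smallskip
\textbf{Step 5.} [Conclusion] Put $I(S):=\sum_{e\in\partial S}c_e|\nabla_eu|$. Step 4 and the Cauchy--Schwarz inequality give
\[
|S|\lesssim I(S)\sum_{e\in\partial S\text{ strong}}\frac1{c_e|\nabla_eu|}.
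\]
An edge $e$ belongs to $\partial S_t(z)$ only for $t$ in an interval of length $|\nabla_eu|$. By~\eqref{eq:strong},
\[
\int_0^{u_z}\frac{|S_t(z)|}{I(S_t(z))}\,\mathrm dt\lesssim\Lambda:=\frac{r^2}\eta+\max_{x\in Q}X_x .
\]
A second use of the Cauchy--Schwarz inequality yields
\[
u_z^2\lesssim\Lambda\int_0^{u_z}\frac{I(S_t(z))}{|S_t(z)|}\,\mathrm dt .
\]
When we sum over $z$, each component $S$ of $\{u>t\}$ is counted $|S|$ times. Hence
\[
\sum_{z\in Q}u_z^2\lesssim\Lambda\int_0^\infty\sum_SI(S)\,\mathrm dt=\Lambda\,\cE_Q(u),
\]
which is~\eqref{eq:poinc}.\qed

\end{document}
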